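\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{The value of memory in optimal investment problems with log-concave prices and exponential utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor with exponential utility trades a single asset, without frictions, over $T$ periods. We determine how much her certainty equivalent gains from observing past prices, for every price process whose increments have a jointly log-concave density that is positive near the origin. No Gaussian, Markov or stationarity assumption is made. The gain is $T\log W_T+O(T\log\log T)$, where $W_T$ compares the Rademacher width and the volume of the set of nearly optimal \emph{deterministic} strategies. The order of the error is optimal.

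We deduce a growth law for autoregressive prices of arbitrary order, assuming only that the conditional densities of the innovations have a uniform exponential upper bound and a uniform positive lower bound near zero. If such a price is fractionally integrated of order $d$, the certainty equivalent divided by $T\log T$ tends to $(1/2-d)^+$. If the same process is the log-price and $0\le d\le1$, the limit is $(1-d)/2$. We also show that covariances alone do not determine the growth rate.
\end{abstract}

\textbf{MSC (2020):} Primary 93E20; Secondary 91G10, 60G42, 52A40.

\smallskip

\textbf{Keywords:} exponential utility; long memory; log-concave distribution; minimal entropy martingale measure; reverse hypercontractivity

\section{Introduction}

When the increments of a price are independent, an investor with exponential utility gains nothing from watching the market, since a plan fixed in advance does just as well. When the price has memory, observing it can pay. How much does it pay, and which feature of the memory decides the amount?

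De\'ak and R\'asonyi \cite{dr} asked how memory affects attainable utility and answered this for the Gaussian autoregression $X_t=\alpha X_{t-1}+\varepsilon_t$. They compared an investor who uses past prices with one who does not. Over $T$ periods the two certainty equivalents differ by
\begin{equation}\label{dr}
\frac12\sum_{n=1}^T\log\big(1+(n-1)(\alpha-1)^2\big),
\end{equation}
which is asymptotic to $\frac12T\log T$ when $\alpha\ne1$. They presented this as a first step towards general theorems relating performance to memory.

Dolinsky and Zuk \cite{dz} later solved the problem for all nondegenerate Gaussian prices, and Dolinsky \cite{d} used their formula to find the linear growth rate for discretely sampled fractional Brownian motion. These papers are the closest to ours. Their solutions rest on the fact that the log-density is quadratic. Growth rates of utility are also known for mean-reverting diffusions \cite{fs,gnr,hr}, and growth rates of expected profit are known for Gaussian prices with memory under price impact \cite{gnir,rn}.

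Here we treat all prices with a log-concave law, whatever their dependence structure. The class contains the Gaussian processes and the linear processes driven by independent log-concave noise, and it is closed under independent sums and under conditioning on convex sets of paths. We show that the advantage of the informed investor can be read off, up to $O(T\log\log T)$, from the problem of the \emph{uninformed} investor. The result therefore identifies growth of order $T\log T$ or faster. It does not identify the constant when growth is only linear.

The proof begins with the classical duality between exponential utility and relative entropy \cite{fr}. This leads to the question of how much entropy a martingale can have while its increments stay in a given convex body. (Entropy maximisation over martingales is studied in another setting in \cite{bb}.) Our main step, Lemma \ref{decouple}, shows that in any convex body, adapted step sizes can be replaced by deterministic ones at the cost of a factor of order $\sqrt{\log T}$.

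The rest of this section describes the model. Section 2 states the results and Section 3 proves them.

The market consists of a riskless asset with price $1$ and a risky asset with price $X_t$, where $X_0=0$. Put $\xi_t=X_t-X_{t-1}$, $\xi=(\xi_1,\dots,\xi_T)$ and $\mathcal F_t=\sigma(X_1,\dots,X_t)$. Let $\Phi$ be the set of real-valued predictable processes. The gains of $\phi\in\Phi$ and its certainty equivalent for the utility $U(x)=-e^{-x}$ are
\[
L_t^\phi=\sum_{s=1}^t\phi_s\xi_s,\qquad c(\phi)=-\log\E e^{-L_T^\phi}\in[-\infty,\infty).
\]
Strategies that ignore past prices are deterministic, and we identify them with vectors $a\in\R^T$. Define
\[
C_T=\sup_{\phi\in\Phi}c(\phi),\qquad C_T^0=\sup_{a\in\R^T}c(a),\qquad M_T=C_T-C_T^0 .
\]
We call $M_T$ the \emph{value of memory}. The optimal expected utilities of the two investors have ratio $e^{-M_T}$. If $\xi$ is centred, then $C_T^0=0$ and $M_T=C_T$.

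Our formula involves the convex set of deterministic strategies that lose at most one unit per period against the best one:
\[
A_T=\{a\in\R^T:\ c(a)\ge C_T^0-T\}.
\]
Throughout, $r=(r_1,\dots,r_T)$ is a vector of independent symmetric signs, products such as $\sigma x$ and $\sigma A$ with $\sigma\in(0,\infty)^T$ are coordinatewise, and $|A|$ denotes volume. The \emph{Rademacher width} of $A\subset\R^T$ is
\[
R(A)=\E\sup_{a\in A}\langle a,r\rangle .
\]
This is the mean profit of the best plan in $A$, chosen with hindsight, if the price were a simple random walk. Finally, set
\[
W_T=\inf_{\sigma_1\cdots\sigma_T=1}\frac{R(\sigma A_T)}{T\,|A_T|^{1/T}},\qquad \ell_T=1+\log 2T .
\]
The definition of $W_T$ involves no conditional laws and no adapted strategies.

\section{Results}

\begin{theorem}\label{main}
\begin{enumerate}
\item There is an absolute constant $K$ with the following property. If $T\ge1$ and $\xi$ has a log-concave density that is positive near the origin, then
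\begin{equation}\label{maineq}
T\log W_T-\frac T2\log\ell_T-KT\ \le\ M_T\ \le\ T\log W_T+KT .
\end{equation}
\item For each of the two bounds there is a sequence of such markets, with $T\to\infty$, along which the bound is attained up to $O(T)$.
\end{enumerate}
\end{theorem}

The condition at the origin only excludes deterministic arbitrage: without it, $C_T^0=\infty$.

For stationary increments, the volume and the infimum over $\sigma$ drop out of the growth rate. A lower bound of the same form holds without log-concavity.

\begin{theorem}\label{stat}
Let $(\xi_t)_{t\ge1}$ be strictly stationary and centred, with $\E e^{\delta|\xi_1|}<\infty$ for some $\delta>0$. Suppose that, for some $K_0$ and all $T$, the vector $(\xi_1,\dots,\xi_T)$ has a density bounded by $K_0^T$.
\begin{enumerate}
\item If these densities are log-concave, then
\begin{equation}\label{index}
\liminf_{T\to\infty}\frac{C_T}{T\log T}=\liminf_{T\to\infty}\frac{\log(R(A_T)/T)}{\log T},
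\end{equation}
and the same holds with $\limsup$ on both sides.
\item Without log-concavity, both statements hold with ``$\ge$'' in place of ``$=$'' and $A_T\cap(-A_T)$ in place of $A_T$.
\end{enumerate}
\end{theorem}

We next evaluate the formula for autoregressions of arbitrary order,
\[
X_t=\sum_{k=1}^{t-1}\alpha_kX_{t-k}+\varepsilon_t .
\]
With $b_0=1$ and $b_k=1-\alpha_1-\dots-\alpha_k$, this equation reads $\varepsilon_t=\sum_{k<t}b_k\xi_{t-k}$. Thus $b_k$ is the innovation needed to hold the price at a new level $k$ periods after a unit move. Put
\[
I_n=\sum_{k=0}^{n-1}b_k^2,\qquad J_n=\sum_{k=0}^{n-1}b_k .
\]
We also consider the market whose traded price is the positive process $S_t=e^{X_t}$, and write $C_T^+$ for its optimal certainty equivalent.

\begin{theorem}\label{linear}
Suppose that, for some $\delta\in(0,1)$ and every $t$, the conditional law of $\varepsilon_t$ given $\mathcal F_{t-1}$ has a density between $\delta\mathbf 1_{[-\delta,\delta]}(x)$ and $\delta^{-1}e^{-\delta|x|}$.
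\begin{enumerate}
\item For all real coefficients $(\alpha_k)$ and all $T$,
\begin{equation}\label{lineq}
\Big|C_T-\frac12\sum_{n=1}^T\log I_n\Big|\le\frac T2\log\big(\ell_T(1+\log I_T)\big)+KT,
\end{equation}
where $K$ depends only on $\delta$.
\item If $0\le b_k\le\bar b$ for all $k$, then
\begin{equation}\label{poseq}
-KT\le C_T^+-\frac12\sum_{n=1}^T\log J_n\le T\log\ell_T+KT,
\end{equation}
where $K$ depends only on $\delta$ and $\bar b$. The lower bound is achieved by the long-only strategy $\phi_t=\delta J_{T-t+1}/S_{t-1}$.
\item Suppose that $X$ is fractionally integrated of order $d$, that is, $1-\sum_k\alpha_kz^k=(1-z)^d$. Then
\[
\lim_{T\to\infty}\frac{C_T}{T\log T}=\Big(\frac12-d\Big)^+\quad(d\in\R),\qquad
\lim_{T\to\infty}\frac{C_T^+}{T\log T}=\frac{1-d}2\quad(0\le d\le1).
\]
\end{enumerate}
\end{theorem}

The innovations in Theorem \ref{linear} need not be independent, centred or log-concave. For a first-order autoregression $I_n=1+(n-1)(\alpha-1)^2$, so the sum in \eqref{lineq} is \eqref{dr}. For i.i.d.\ centred Gaussian innovations the left side of \eqref{lineq} is zero, by \cite{dz}. The new point is that the same expression governs all the innovations above, with an error $O(T\log\log T)$ whenever $I_T$ grows at most polynomially.

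By part 3, a more persistent price level lowers the growth rate. Moreover, the additive and the positive model have the same rate at $d=0$ and different rates for every $d\in(0,1)$. So in the presence of long memory, the choice between the two models affects the leading term.

Memory is usually measured by covariances. Outside the setting of Theorem \ref{linear} they do not suffice, even for log-concave laws.

\begin{proposition}\label{white}
Fix $\kappa\in[0,1)$. For every $T=2^n$ there is a market with a log-concave density in which $X_1,\dots,X_T$ are centred and uncorrelated with variance $1$, and $C_T=\kappa T\log T+O(T\log\log T)$ as $n\to\infty$.
\end{proposition}

\section{Computations and proofs}

We write $P$ for the law of $\xi$ on $\R^T$ and regard strategies as Borel functions of past increments. The relative entropy is $H(Q|P)$, the differential entropy is $h(Q)$, and $e_1,\dots,e_T$ is the standard basis. Two standard facts are used repeatedly.

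First, a log-concave function with finite positive integral decays exponentially. In particular, the set on which its Laplace transform is finite is open.

Second, if $N$ is convex, then
\begin{equation}\label{mono}
s\mapsto N(x+se_t)+N(x-se_t)\quad\text{is nondecreasing on }[0,\infty),
\end{equation}
because it is even and convex. Hence the convex function $\sigma\mapsto\E N(\sigma r)$ is nondecreasing in each coordinate on $[0,\infty)^T$.

We start with entropy duality. It is classical (see \cite{fr}), but we prove the form needed here, since prices are unbounded and $P$ need not have full support.

\begin{lemma}\label{dual}
\begin{enumerate}
\item For any $P$, if $X$ is a $Q$-martingale then $C_T\le H(Q|P)$. If $e^X$ is a $Q$-martingale then $C_T^+\le H(Q|P)$.
\item If $P$ has a log-concave density that is positive near $0$, there is a martingale measure $Q$ for $X$ with $H(Q|P)=C_T<\infty$.
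\end{enumerate}
\end{lemma}

\begin{proof}
Recall from \cite{js} that a process $L$ with $L_0=0$, whose increments are conditionally integrable with conditional mean zero, is a martingale as soon as $L_T^+$ or $L_T^-$ is integrable. Recall also the entropy inequality
\begin{equation}\label{ent}
\E_QY\le H(Q|P)+\log\E_Pe^Y.
\end{equation}

For part 1, in either market, we may assume that $H(Q|P)<\infty$ and $c(\phi)>-\infty$. Taking $Y=(L_T^\phi)^-$ in \eqref{ent} shows that $\E_QL_T^\phi=0$. Taking $Y=-L_T^\phi$ then gives $c(\phi)\le H(Q|P)$.

For part 2, the uniform law on a small cube centred at $0$ shows that $C_T<\infty$. Let $f_T$ be the density of $P$ and define, for $x\in\R^{t-1}$,
\[
F_t(x,z)=\int e^{-zy}f_t(x,y)\,dy,\qquad f_{t-1}(x)=\inf_{z\in\R}F_t(x,z).
\]
By backward induction, every $f_t$ is exponentially decaying, log-concave and Borel. Decay follows from the choice $z=0$. Log-concavity follows from the Pr\'ekopa--Leindler inequality, as it is preserved by infima. Finally, $F_t(x,\cdot)$ is finite and continuous on an open interval and infinite elsewhere, so the infimum can be taken over rational $z$.

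Fix $\epsilon>0$ and let $\nu_t$ be the standard Gaussian density on $\R^t$, with $\nu_0=1$. Choose successively rational-valued Borel functions $\phi_t$ such that
\[
F_t(x,\phi_t(x))\le f_{t-1}(x)+\epsilon\, e^{L^\phi_{t-1}(x)}\nu_{t-1}(x).
\]
Then $\int e^{-L_t^\phi}f_t\le\int e^{-L_{t-1}^\phi}f_{t-1}+\epsilon$. Summing over $t$ and letting $\epsilon\to0$ gives $f_0\ge e^{-C_T}>0$.

If $f_{t-1}(x)>0$, then $f_t(x,\cdot)$ has mass on both half-lines. So $F_t(x,\cdot)$ is strictly convex and tends to infinity at both ends of its interval of finiteness. Its unique minimiser $z_t(x)$ is Borel in $x$, and the derivative vanishes there. Therefore
\[
y\mapsto e^{-z_t(x)y}f_t(x,y)/f_{t-1}(x)
\]
is a probability density with mean zero, carried by $\{y:f_t(x,y)>0\}$. Since $f_0>0$, these kernels define a law $Q$, and
\[
\log\frac{dQ}{dP}=-L_T^z-\log f_0\qquad Q\text{-a.s.}
\]
The negative part of $\log(dQ/dP)$ is always $Q$-integrable. Hence $\E_QL_T^z=0$ and $H(Q|P)=-\log f_0\le C_T$. By \eqref{ent}, $\xi$ is $Q$-integrable, so $Q$ is a martingale measure. Part 1 gives equality.
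\end{proof}

The next lemma turns a constraint that holds on average into one that holds surely, at a bounded entropy cost per step.

\begin{lemma}\label{confine}
Let $N$ be a norm on $\R^T$, let $\sigma\in(0,\infty)^T$, and let $u_1,\dots,u_T$ be independent and uniform on $[-1,1]$. There are functions $\theta_t=\theta_t(u_1,\dots,u_{t-1})\in[2^{-T},1]$ such that
\[
N(\theta\sigma u)\le6\,\E N(\sigma r)\quad\text{surely},\qquad \E\log(2\theta_t)\ge0\quad\text{for all }t.
\]
\end{lemma}

\begin{proof}
Put $\bar N=\E N(\sigma r)$ and $Y_{s,t}=\sum_{s<i\le t}\sigma_iu_ie_i$. By \eqref{mono}, applied conditionally on the $|u_i|$, we have $\E N(Y_{s,T})\le\bar N$. Also $N(\sigma_te_t)\le\bar N$.

Let $\tau_0=0$, and let $\tau_{j+1}$ be the first $t\in(\tau_j,T]$ with $N(Y_{\tau_j,t})>2\bar N$, or $\infty$ if there is none. Set $\theta_t=2^{-j}$ for $\tau_j<t\le\tau_{j+1}$. These times contribute a vector of norm at most $2^{-j}\cdot3\bar N$ to $\theta\sigma u$. Summing over $j$ proves the first claim.

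On $\{\tau_j<\infty\}$, Doob's inequality shows that $\tau_{j+1}$ is finite with conditional probability at most $1/2$. So the number $Z$ of indices $j\ge1$ with $\tau_j<\infty$ has mean at most $1$. The second claim follows from $\theta_t\ge2^{-Z}$.
\end{proof}

The converse is the main step. It says that any martingale can be replaced by independent signs with deterministic step sizes.

\begin{lemma}\label{decouple}
Let $N:\R^T\to[0,\infty)$ be convex and positively homogeneous. Let $\xi$ be a martingale difference sequence whose law $Q$ has a density and finite entropy. Then there is a deterministic $\sigma\in(0,\infty)^T$ with
\[
\sum_t\log\sigma_t\ge h(Q)-T\log(2e^2),\qquad \E N(\sigma r)\le2\sqrt{\ell_T}\;\E N(\xi).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to signs.} Let $\mu_t$ be a conditional median of $\xi_t$ given $\mathcal F_{t-1}$, and put
\[
\zeta_t=\operatorname{sign}(\xi_t-\mu_t),\qquad s_t=\E\big[|\xi_t-\mu_t|\,\big|\,\mathcal F_{t-1}\big].
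\]
The conditional law has no atoms, so $\zeta_t$ is a symmetric sign independent of $\mathcal F_{t-1}$. Moreover $0<s_t\le\E[|\xi_t|\,|\,\mathcal F_{t-1}]$. Compare $Q$ with the law whose conditional densities are $(2s_t)^{-1}e^{-|y-\mu_t|/s_t}$. Nonnegativity of relative entropy gives
\[
h(Q)\le\sum_t\E\log(2es_t).
\]
From $\E[\xi_t|\mathcal F_{t-1}]=0$ and $\E[\xi_t\zeta_t|\mathcal F_{t-1}]=s_t$ we obtain $\E[\xi_t|\mathcal F_{t-1},\zeta_t]=s_t\zeta_t$. Define a positive function on $\{-1,1\}^{t-1}$ by
\[
v_t(\zeta_1,\dots,\zeta_{t-1})=\E[s_t\,|\,\zeta_1,\dots,\zeta_{t-1}].
\]
Since the signs after time $t$ are independent of $\mathcal F_t$, we have $\E[\xi_t|\zeta]=v_t\zeta_t$. Jensen's inequality gives
\[
\E N(v\zeta)\le\E N(\xi),\qquad \E\log v_t\ge\E\log s_t .
\]
Thus $\sigma_t=\exp(\E\log v_t-1)$ satisfies the first claim.

\emph{Step 2: smoothing the step sizes.} Put $k=\log2T$ and $\rho=(1+k)^{-1/2}=\ell_T^{-1/2}$. Obtain $r$ from $\zeta$ by reversing each sign independently with probability $(1-\rho)/2$, and set $w_t=\E[v_t|r]$. The pairs $(\zeta_i,r_i)$ are independent. Hence $w_t$ depends only on $r_1,\dots,r_{t-1}$, and $\E[v_t\zeta_t|r]=\rho w_tr_t$. By Jensen's inequality again,
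\begin{equation}\label{smooth}
\E N(wr)\le\rho^{-1}\E N(\xi).
\end{equation}

We now use Borell's reverse hypercontractive inequality (\cite{bo}, see also \cite{mo}). It states that, for positive $f$ on the discrete cube, $q<p\le1$ and $\rho^2\le(1-p)/(1-q)$,
\[
\big\|\E[f(\zeta)|r]\big\|_q\ge\|f(\zeta)\|_p .
\]
Here $\|Y\|_p=(\E Y^p)^{1/p}$ for $p\ne0$, and $\|Y\|_0=\exp\E\log Y$. With $p=0$ and $q=-k$ we get $\E w_t^{-k}\le(e\sigma_t)^{-k}$. By Markov's inequality,
\begin{equation}\label{rare}
\mathbb P(w_t<\sigma_t)\le e^{-k}=\frac1{2T}.
\end{equation}

\emph{Step 3: removing the dependence on the past.} Let $\bar w_t=\max(w_t,\sigma_t)$. The function
\[
N_t(x_1,\dots,x_t)=\E N(x_1,\dots,x_t,\sigma_{t+1}r_{t+1},\dots,\sigma_Tr_T)
\]
is convex. Conditioning on $r_1,\dots,r_{t-1}$ and using \eqref{mono} gives
\[
\E N_t(\bar w_1r_1,\dots,\bar w_tr_t)\ge\E N_{t-1}(\bar w_1r_1,\dots,\bar w_{t-1}r_{t-1}).
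\]
Hence $\E N(\sigma r)\le\E N(\bar wr)$. Now $N$ is subadditive, $r_t$ is independent of $w_t$, and $\E N(\sigma_tr_te_t)\le\E N(\sigma r)$. Therefore \eqref{rare} yields
\[
\E N(\sigma r)\le\E N(wr)+\sum_t\mathbb P(w_t<\sigma_t)\,\E N(\sigma_tr_te_t)\le\E N(wr)+\frac12\E N(\sigma r).
\]
Together with \eqref{smooth}, this proves the second claim.
\end{proof}

In the next two lemmas, $P$ is centred and has density $p=e^{-V}$, with $V$ convex and lower semicontinuous. The set
\[
B=\{x:V(x)\le V(0)+T\}
\]
is a convex body with $0$ in its interior. Let $\|x\|=\inf\{s>0:x\in sB\}$ be its gauge, which need not be symmetric, and let $B^\circ$ be its polar. Comparisons of the following kind are standard in convex geometry, see \cite{km}. We include the short argument.

\begin{lemma}\label{geom}
With an absolute constant $K$,
\[
V(x)\ge V(0)+T\|x\|-2T,\qquad \tfrac T8B^\circ\subset-A_T\subset6TB^\circ,\qquad \big|\log|A_T|+V(0)\big|\le KT .
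\]
\end{lemma}

\begin{proof}
A centred log-concave density satisfies $\sup p\le e^Tp(0)$, by \cite{fra}. This gives the first inequality on $B$. Outside $B$, convexity along rays gives $V(x)\ge V(0)+T\|x\|$. Since $\int e^{-s\|x\|}dx=T!\,s^{-T}|B|$ and $\int p=1$, it follows that
\begin{equation}\label{volB}
e^{V(0)-2T}\le|B|\le e^{V(0)+T}.
\end{equation}

Note that $-A_T=\{a:\E e^{\langle a,\xi\rangle}\le e^T\}$. If $a\in\frac T2B^\circ$, then
\[
\E e^{\langle a,\xi\rangle}\le e^{2T-V(0)}\,T!\,(2/T)^T|B|\le e^{4T},
\]
so $a/4\in-A_T$ by Jensen's inequality.

Conversely, let $a\in-A_T$ and $x\in B$. For every $y$ we have $p(\frac{x+y}2)\ge\sqrt{p(x)p(y)}\ge e^{-T}p(y)$. Since $P$ is centred,
\[
e^T\ge2^{-T}\int e^{\langle a,x+y\rangle/2}\,p\Big(\frac{x+y}2\Big)\,dy\ge(2e)^{-T}e^{\langle a,x\rangle/2}.
\]
Hence $\langle a,x\rangle\le6T$, which proves the second inclusion.

It remains to estimate $|TB^\circ|$. The Bourgain--Milman inequality \cite{bm} gives $|B|\,|TB^\circ|\ge c^T$ with an absolute $c>0$. (For nonsymmetric $B$, apply it to $B-B$ and use the Rogers--Shephard bound $|B-B|\le4^T|B|$.) With \eqref{volB}, this is the required lower bound.

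For the upper bound, let $V^*$ be the Legendre transform of $V$. The functional Santal\'o inequality for a centred density \cite{le} states that $\int e^{-V^*}\le(2\pi)^T$. The first inequality of the lemma gives $V^*\le2T-V(0)$ on $TB^\circ$. Thus $|TB^\circ|\le(2\pi e^2)^Te^{-V(0)}$.
\end{proof}

\begin{lemma}\label{value}
Put
\[
D=V(0)+\inf_{\sigma\in(0,\infty)^T}\Big\{T\log\E\|\sigma r\|-\sum_t\log\sigma_t\Big\}.
\]
Then $D-\frac T2\log\ell_T-5T\le C_T\le D+4T$.
\end{lemma}

\begin{proof}
The expression in braces is unchanged when $\sigma$ is multiplied by a constant, so we may normalise $\E\|\sigma r\|=1/12$. Apply Lemma \ref{confine} to $N(x)=\max(\|x\|,\|-x\|)$, for which $\E N(\sigma r)\le1/6$. The law $Q$ of $\theta\sigma u$ is carried by $B$. The variables $u_t$ can be recovered successively from $\theta\sigma u$, so under $Q$ the $t$-th increment is conditionally uniform on $[-\theta_t\sigma_t,\theta_t\sigma_t]$. Hence $Q$ is a martingale measure, and
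\[
C_T\le H(Q|P)\le V(0)+T-\sum_t\E\log(2\theta_t\sigma_t)\le V(0)+T-\sum_t\log\sigma_t .
\]
Taking the infimum gives $C_T\le D+(1+\log12)T$.

For the lower bound, take $Q$ from part 2 of Lemma \ref{dual}. As $V$ is bounded below and $Q$ has a first moment, both terms in $C_T=\E_QV-h(Q)$ are finite. Let $y=\E_Q\|\xi\|$. Lemma \ref{geom} and the inequality $y\ge1+\log y$ give
\[
C_T\ge V(0)-T+T\log y-h(Q).
\]
By Lemma \ref{decouple} with $N=\|\cdot\|$, the right side is at least $D-\frac T2\log\ell_T-(3+2\log2)T$.
\end{proof}

We can now prove the results of Section 2, in the order in which they were stated.

\begin{proof}[Proof of Theorem \ref{main}]
If $P$ is centred, Lemma \ref{geom} gives
\[
\tfrac T8\,\E\|\sigma r\|\le R(\sigma A_T)\le6T\,\E\|\sigma r\|,
\]
and therefore $D=T\log W_T+O(T)$ with an absolute constant. So \eqref{maineq} follows from Lemma \ref{value}.

In general, $a\mapsto\E e^{-\langle a,\xi\rangle}$ is lower semicontinuous and finite on an open set. It tends to infinity with $|a|$, because the density is positive near $0$. It thus has a minimiser $\eta$, at which its gradient vanishes. The law
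\[
d\tilde P=e^{C_T^0-\langle\eta,\xi\rangle}\,dP
\]
is centred and log-concave. Its certainty equivalent $\tilde c$ satisfies $c(\phi)=C_T^0+\tilde c(\phi-\eta)$. Hence $M_T=\tilde C_T$ and $A_T=\eta+\tilde A_T$. Width and volume are invariant under translation, so part 1 follows from the centred case.

For part 2 we use centred laws, so we may replace $T\log W_T$ by $D$. If $P$ is uniform on $[-1,1]^T$, then $C_T=0$ and $D\le T\log2$. So the upper bound is attained up to $O(T)$.

For the lower bound let $T=m2^m$, and let $P$ be uniform on the product $B$ of $2^m$ copies of
\[
B_m=\{x\in[-1,1]^m:\ |x_1+\dots+x_m|\le\sqrt m\}.
\]
Chebyshev's inequality gives $1\le\frac23\,2^m\le|B_m|\le2^m$. For a single block the gauge of $r$ has mean at most $2$, so Lemma \ref{value} bounds the optimal certainty equivalent of that block by $6m$. The product of the optimal martingale measures of the blocks is a martingale measure. Hence $C_T\le6T$.

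On the other hand, $B$ is invariant under a transitive group of coordinate permutations. Averaging $\sigma$ over this group does not increase $\E\|\sigma r\|$ and does not decrease $\sum_t\log\sigma_t$. So the infimum in $D$ is attained at $\sigma=(1,\dots,1)$. With probability at least $1-1/e$, some block of $r$ consists only of $+1$'s, whence $\E\|r\|\ge\sqrt m/2$. Since $V(0)\ge0$ and $\ell_T\le3m$, we obtain $D\ge\frac T2\log\ell_T-O(T)$. Thus $C_T\le D-\frac T2\log\ell_T+O(T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stat}]
Let $G_T=A_T$ in part 1 and $G_T=A_T\cap(-A_T)$ in part 2. These are convex bodies with $0$ in their interior, because $\xi$ is centred and has a density and an exponential moment. Put
\[
m_T=\frac{R(G_T)}T,\qquad \Delta_T=\inf_\sigma\Big\{T\log\frac{R(\sigma G_T)}T-\sum_t\log\sigma_t\Big\}.
\]
Let $n=\lceil T/\log T\rceil$. We claim that, for large $T$,
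\begin{equation}\label{delta}
(T-2n+2)\log m_n-O(T\log\log T)\le\Delta_T\le T\log m_T .
\end{equation}

The upper bound is the choice $\sigma=(1,\dots,1)$. For the lower bound, normalise $R(\sigma G_T)=T$. By stationarity, an element of $G_n$ placed in $n$ consecutive coordinates, with zeros elsewhere, belongs to $G_T$. Thus
\[
R\big((\sigma_{j+1},\dots,\sigma_{j+n})G_n\big)\le T,\qquad 0\le j\le T-n.
\]
Average these vectors over $j$. Every coordinate of the average is at least $T^{-1}\sum_{t=n}^{T-n+1}\sigma_t$. By convexity and \eqref{mono},
\[
\sum_{t=n}^{T-n+1}\sigma_t\le\frac{T^2}{n\,m_n}.
\]
So the geometric mean of these $T-2n+2$ numbers is at most $2(\log T)/m_n$. Embedding $G_1$ in the same way gives $\sigma_t\le T/m_1$ for every $t$. The other $2n-2$ coordinates therefore contribute at most $O(T)$ to $\sum_t\log\sigma_t$. This proves \eqref{delta}.

As $T\to\infty$, we have $\log n\sim\log T$ and $n$ runs through all large integers. By \eqref{delta}, the sequences $\Delta_T/(T\log T)$ and $\log m_T/\log T$ have the same lower limit and the same upper limit. It remains to compare $C_T$ with $\Delta_T$.

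In part 1, Jensen's inequality and subadditivity of entropy give
\[
-T\log K_0\le V(0)\le h(P)\le T\,h(\operatorname{Law}\xi_1).
\]
So $\log|A_T|=O(T)$ by Lemma \ref{geom}, and Theorem \ref{main} gives $C_T=\Delta_T+O(T\log\log T)$.

In part 2, let $N(x)=\sup_{a\in G_T}\langle a,x\rangle$. The symmetric body $G_T$ has a $\frac12$-net of at most $5^T$ points in its own norm, and $N(x)$ is at most twice the maximum of $\langle a,x\rangle$ over this net. Hence $\E e^{N(\xi)/2}\le(5e)^T$. With $\lambda=1/\log T$, H\"older's inequality gives, for every $\phi$,
\[
\Big(\E e^{-L_T^\phi/(1+\lambda)}\Big)^{1+\lambda}
\le(5e)^{\lambda T}\,\E e^{-L_T^\phi-\lambda N(\xi)/2}
\le(5e)^{\lambda T}K_0^T\int e^{-L_T^\phi(x)-\lambda N(x)/2}\,dx .
\]
Apply Lemma \ref{value} to the centred log-concave density proportional to $e^{-\lambda N/2}$, whose gauge is $\lambda N/(2T)$. The normalising constant cancels against $V(0)$, and we obtain
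\[
(1+\lambda)C_T\ge\Delta_T+T\log\frac\lambda2-\frac T2\log\ell_T-O(T)=\Delta_T-O(T\log\log T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
Let $\Psi$ be the lower triangular matrix with entries $b_{t-s}$. Then $\varepsilon=\Psi\xi$ and $\det\Psi=1$, so the density $p$ of $\xi$ satisfies
\begin{equation}\label{sandwich}
\delta^T\mathbf 1\{\|\Psi x\|_\infty\le\delta\}\le p(x)\le\delta^{-T}e^{-\delta\|\Psi x\|_1},
\end{equation}
where $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the usual norms on $\R^T$. Put $\omega_t^2=\sum_{k<t}b_k^2\sigma_{t-k}^2$. The sub-Gaussian maximal inequality and Khintchine's inequality give
\begin{equation}\label{khin}
\E\|\Psi\sigma r\|_\infty\le\sqrt{2\ell_T}\,\max_t\omega_t,\qquad \E\|\Psi\sigma r\|_1\ge2^{-1/2}\sum_t\omega_t .
\end{equation}

\emph{Part 1.} Up to factors $e^{O(T)}$, the two sides of \eqref{sandwich} are centred log-concave densities, with gauges $\|\Psi x\|_\infty/\delta$ and $\delta\|\Psi x\|_1/T$. Both have $V(0)=O(T)$. Multiply \eqref{sandwich} by $e^{-L_T^\phi}$, integrate, optimise over $\phi$ and apply Lemma \ref{value}. With constants depending only on $\delta$, this gives
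\begin{align}
C_T&\le\inf_\sigma\Big\{T\log\E\|\Psi\sigma r\|_\infty-\sum_t\log\sigma_t\Big\}+O(T),\label{up}\\
C_T&\ge\inf_\sigma\Big\{T\log\frac{\E\|\Psi\sigma r\|_1}T-\sum_t\log\sigma_t\Big\}-\frac T2\log\ell_T-O(T).\label{low}
\end{align}
Since $I_1=1$ and $b_k^2/I_{k+1}\le\log(I_{k+1}/I_k)$ for $k\ge1$, we have
\begin{equation}\label{harm}
\sum_{k<T}\frac{b_k^2}{I_{k+1}}\le1+\log I_T .
\end{equation}
For $\sigma_t=I_{T-t+1}^{-1/2}$ this gives $\omega_t^2\le1+\log I_T$. The upper bound in \eqref{lineq} follows from \eqref{khin} and \eqref{up}.

For arbitrary $\sigma$, the Cauchy--Schwarz inequality and \eqref{harm} give
\[
\sqrt{1+\log I_T}\,\sum_t\omega_t
\ge\sum_t\sum_{k<t}\frac{b_k^2\sigma_{t-k}}{\sqrt{I_{k+1}}}
=\sum_s\sigma_s\sum_{k=0}^{T-s}\frac{b_k^2}{\sqrt{I_{k+1}}}
\ge\sum_s\sigma_s\sqrt{I_{T-s+1}}.
\]
The last sum is at least $T\big(\prod_s\sigma_s\sqrt{I_s}\big)^{1/T}$. The lower bound in \eqref{lineq} follows from \eqref{khin} and \eqref{low}.

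\emph{Part 2.} Let $\psi_t=\delta J_{T-t+1}\ge\delta$. Then $\sum_t\psi_t\xi_t=\delta\sum_t\varepsilon_t$, so the strategy $\phi_t=\psi_t/S_{t-1}$ gains
\[
\sum_t\psi_t(e^{\xi_t}-1)=\delta\sum_t\varepsilon_t+\sum_t\psi_t(e^{\xi_t}-1-\xi_t).
\]
The last sum is a form of the familiar gain from rebalancing, cf.\ \cite{fsh}. By \eqref{sandwich} and Stirling's formula,
\[
e^{-c(\phi)}\le\delta^{-T}\prod_t\int e^{-\psi_t(e^y-1-y)}\,dy
=\delta^{-T}\prod_te^{\psi_t}\psi_t^{-\psi_t}\Gamma(\psi_t)
\le e^{KT}\prod_nJ_n^{-1/2}.
\]
This is the lower bound in \eqref{poseq}.

For the upper bound take $\sigma_t=\gamma\,\ell_T^{-1}J_{T-t+1}^{-1/2}$ with $\gamma>0$. As in \eqref{harm}, and since $J_T\le\bar bT$,
\[
\frac{\omega_t^2}{\bar b}\le\sum_{k<t}b_k\sigma_{t-k}^2\le\frac{\gamma^2(1+\log J_T)}{\ell_T^2}\le\frac{\gamma^2(1+\log\bar b)}{\ell_T}.
\]
By \eqref{khin} we can choose $\gamma$, depending only on $\delta$ and $\bar b$, so that
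\[
\E\|\Psi\sigma r\|_\infty\le\frac\delta{12},\qquad \max_t\sum_{k<t}b_k\sigma_{t-k}^2\le\frac\delta2 .
\]
Take $\theta$ from Lemma \ref{confine} for $N(x)=\|\Psi x\|_\infty$, and let $Q$ be the law of the increments
\[
\theta_t\sigma_tu_t-g(\theta_t\sigma_t),\qquad g(s)=\log\frac{\sinh s}s\in[0,s^2/6].
\]
Under $Q$, the increment $\xi_t$ is conditionally uniform on an interval of length $2\theta_t\sigma_t$, and $e^{\xi_t}$ has conditional mean $1$. Moreover $\|\Psi\xi\|_\infty\le\delta$. Lemma \ref{dual} and \eqref{sandwich} give
\[
C_T^+\le H(Q|P)\le-T\log\delta-\sum_t\log\sigma_t,
\]
which is the upper bound in \eqref{poseq}.

\emph{Part 3.} Here $\sum_kb_kz^k=(1-z)^{d-1}$, so $b_k=\prod_{j=1}^k(1-d/j)$. We have $b_k\sim k^{-d}/\Gamma(1-d)$ for $d<1$, and $b_k=O(k^{-d})$ for every $d$. Hence $I_n$ is of order $n^{1-2d}$, $\log n$ or $1$, according as $d<1/2$, $d=1/2$ or $d>1/2$. For $0\le d\le1$ we also have $0\le b_k\le1$, and $J_n$ is of order $n^{1-d}$. Now apply parts 1 and 2.
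\end{proof}

\begin{proof}[Proof of Proposition \ref{white}]
Let $s=1/(1-\kappa)$, and let $g_1,\dots,g_T$ be the orthonormal Haar basis of $\R^T$, with $g_1$ constant. Put $(X_1,\dots,X_T)=\sum_jY_jg_j$, where the $Y_j$ are independent with density proportional to $e^{-|y/\lambda|^s}$ and $\lambda$ makes their variance $1$. The prices are centred and uncorrelated with variance $1$. The linear map from $\xi$ to $Y$ preserves volume. So $\xi$ is log-concave, $V(0)=O(T)$, and
\[
\|x\|=\frac1\lambda\Big(\frac1T\sum_j|\langle\hat g_j,x\rangle|^s\Big)^{1/s},\qquad\text{where }\hat g_j(i)=\sum_{t\ge i}g_j(t).
\]
All constants below depend only on $s$.

Let $n_j$ be the length of the support of $g_j$. Then $\hat g_j$ vanishes off that support and is bounded by $\sqrt{n_j}$. Khintchine's inequality gives $\E|\langle\hat g_j,r\rangle|^s\le Kn_j^s$. Since
\[
\sum_jn_j^s\le T^{s-1}\sum_jn_j=T^s(1+\log_2T),
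\]
we obtain $\E\|r\|\le KT^\kappa\ell_T^{1/s}$.

Conversely, for any $\sigma$, the term $j=1$ alone gives
\[
\E\|\sigma r\|\ge\frac{T^{-1/s}}{\lambda\sqrt2}\Big(\frac1T\sum_i(T-i+1)^2\sigma_i^2\Big)^{1/2}
\ge\frac{T^{-1/s}}{\lambda\sqrt2}\Big(T!\prod_i\sigma_i\Big)^{1/T}
\ge\frac{T^\kappa}{e\lambda\sqrt2}\Big(\prod_i\sigma_i\Big)^{1/T}.
\]
Thus $D=\kappa T\log T+O(T\log\log T)$, and Lemma \ref{value} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bb} J. Backhoff-Veraguas and M. Beiglb\"ock. The most exciting game. \emph{Electron. Commun. Probab.}, 29, 2024.

\bibitem{bo} C. Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 180:225--234, 1982.

\bibitem{bm} J. Bourgain and V. D. Milman. New volume ratio properties for convex symmetric bodies in $\R^n$. \emph{Invent. Math.}, 88:319--340, 1987.

\bibitem{dr} S. De\'ak and M. R\'asonyi. An explicit solution for optimal investment problems with autoregressive prices and exponential utility. \emph{Appl. Math. (Warsaw)}, 42:379--401, 2015.

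\bibitem{d} Y. Dolinsky. High-frequency exponential-utility maximization under fractional Brownian motion. Preprint, 2026. \texttt{arXiv:2608.05357}

\bibitem{dz} Y. Dolinsky and O. Zuk. Exponential utility maximization in a discrete time Gaussian framework. \emph{SIAM J. Financial Math.}, 14:SC31--SC41, 2023.

\bibitem{fsh} R. Fernholz and B. Shay. Stochastic portfolio theory and stock market equilibrium. \emph{J. Finance}, 37:615--624, 1982.

\bibitem{fs} H. F\"ollmer and W. Schachermayer. Asymptotic arbitrage and large deviations. \emph{Math. Financ. Econ.}, 1:213--249, 2007.

\bibitem{fra} M. Fradelizi. Sections of convex bodies through their centroid. \emph{Arch. Math.}, 69:515--522, 1997.

\bibitem{fr} M. Frittelli. The minimal entropy martingale measure and the valuation problem in incomplete markets. \emph{Math. Finance}, 10:39--52, 2000.

\bibitem{gnr} P. Guasoni, L. Nagy and M. R\'asonyi. Young, timid, and risk takers. \emph{Math. Finance}, 31:1332--1356, 2021.

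\bibitem{gnir} P. Guasoni, Z. Nika and M. R\'asonyi. Trading fractional Brownian motion. \emph{SIAM J. Financial Math.}, 10:769--789, 2019.

\bibitem{hr} B. Hoffmann and M. R\'asonyi. Exponential investors with weakly mean-reverting prices. Preprint, 2026. \texttt{arXiv:2610.08631}

\bibitem{js} J. Jacod and A. N. Shiryaev. Local martingales and the fundamental asset pricing theorems in the discrete-time case. \emph{Finance Stoch.}, 2:259--273, 1998.

\bibitem{km} B. Klartag and E. Milman. Centroid bodies and the logarithmic Laplace transform -- a unified approach. \emph{J. Funct. Anal.}, 262:10--34, 2012.

\bibitem{le} J. Lehec. A direct proof of the functional Santal\'o inequality. \emph{C. R. Math. Acad. Sci. Paris}, 347:55--58, 2009.

\bibitem{mo} E. Mossel, R. O'Donnell, O. Regev, J. E. Steif and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. \emph{Israel J. Math.}, 154:299--336, 2006.

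\bibitem{rn} M. R\'asonyi and L. Nagy. Optimal long-term investment in illiquid markets when prices have negative memory. 2020. \texttt{arXiv:2005.07080}

\end{thebibliography}
\end{document}
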